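# Koopman Kernels Beyond Non-Recurrence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear time-invariant (LTI) predictors forecast a nonlinear system by lifting its state to Koopman eigenfunctions. Koopman kernel regression learns them in a reproducing kernel Hilbert space (RKHS) that is both universal and Koopman-invariant, with eigenvalues chosen without knowledge of the system. It rests on a non-recurrence assumption that excludes every domain containing an equilibrium or a cycle. We determine what holds without this assumption. For every continuous flow, compact domain and set of eigenvalues, we identify the closed span of the continuous eigenfunctions. The answer is a dichotomy. If the outputs of nearby trajectories can separate only shortly before one of them leaves the domain, exact invariance costs no rank and at most a factor 3 in error, compared with fitting each trajectory separately. Otherwise, the uniform error of all diagonal LTI predictors is bounded away from zero, even with discontinuous liftings. This gives necessary and sufficient conditions for a universal Koopman kernel to exist, and determines its possible spectra. We also construct an explicit invariant kernel that is consistent for chaotic dissipative systems. Compactness is essential: on $\mathbb R^4$, completeness of the eigenfunctions is not a Borel property of the vector field.

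## 1 Introduction

Planning with a learned model requires many multi-step forecasts, and these are much easier to optimize over when the model is linear. Koopman operator theory supplies such models for nonlinear dynamics. If an output $q$ is close to a sum of eigenfunctions $\phi_j$ with eigenvalues $\lambda_j$, then along the flow $F^t$

$$q(F^tx)\approx\sum_{j=1}^D e^{\lambda_jt}\phi_j(x),\tag{1}$$

and the error does not accumulate with $t$. The approach therefore depends on there being enough eigenfunctions.

Bevanda et al. [1] built Koopman kernel regression (KKR) on a positive answer in one situation, due to Korda and Mezić [2]: the domain is swept out in finite time by trajectories that never return to the set of initial conditions. There, eigenvalues can be drawn at random. As open problems, [1] names spectral sampling for periodic and quasi-periodic regimes, and uniform error bounds. Behind both lies a more basic question. On which domains does a universal Koopman-invariant RKHS exist, and with which eigenvalues?

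We answer this question for all compact domains. Our main result, Theorem 2, decides which outputs admit the representation (1) to arbitrary accuracy. For those outputs it also finds the best error for every prescribed spectrum, up to a factor 3. It needs no hyperbolicity, invariance of the domain or regularity of the boundary.

Section 2 states the problem and reviews earlier work. Section 3 constructs the kernels and gives the characterization. Learning guarantees follow in Section 4 and examples in Section 5. All proofs are in the supplementary material.

**Notation.** $C(X)$ is the space of continuous complex functions on $X$, with supremum norm $\|\cdot\|$. $C_0$ denotes continuous functions vanishing at infinity. For $\Lambda\subseteq\mathbb C$, $\operatorname{Exp}_\Lambda$ is the linear span of the functions $t\mapsto e^{\lambda t}$, $\lambda\in\Lambda$. A kernel on $X$ is *universal* if its RKHS is dense in $C(X)$.

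## 2 Problem Statement and Related Work

### 2.1 Problem Statement

Consider the system $\dot x=f(x)$, $y=q(x)$ on a nonempty compact domain $X\subset\mathbb R^d$, with $q\in C(X)$. We assume only that $f$ generates a continuous flow $F^t$ on $\mathbb R^d$. Every locally Lipschitz field does so after a cutoff away from $X$.

For $x\in X$, let $I_x$ be the largest interval containing $0$ on which $F^tx\in X$. The *trajectory* of $x$ is $\{F^tx:t\in I_x\}$. Define the compact sets

$$X^+=\{x:[0,\infty)\subseteq I_x\},\quad X^-=\{x:(-\infty,0]\subseteq I_x\},\quad S=X^+\cap X^-,\quad W=X^+\cup X^-.$$

Thus $S$ is the union of the complete orbits in $X$. A non-recurrent domain has $S=\emptyset$.

An LTI predictor is a system $\dot z=Az$, $z(0)=g(x)$, $\hat y=c^\top z$. We study the problem of [1] in the uniform norm.

**(OR)** *Output reconstruction:* minimize $\ \sup_{x\in X,\ 0\le t\in I_x}|q(F^tx)-c^\top e^{At}g(x)|$.

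**(KI)** *Koopman invariance:* subject to $g$ being continuous and $g(F^tx)=e^{At}g(x)$ for all $t\in I_x$.

Under (KI), the objective equals $\|q-c^\top g\|$. As in KKR, $A$ is diagonal. General matrices are discussed in Section 3.4.

**Remark 1.** In [1], invariance is imposed for initial conditions $x\in X_0$ and times $t\in[0,T]$. For compact $X_0$, this is exactly (KI) on $X=F^{[0,T]}X_0$. Indeed, each $I_x$ is then a union of intervals of length $T$ on which $e^{-At}g(F^tx)$ is constant. This continuous function takes countably many values, so it is constant on $I_x$. Our results therefore cover the finite-horizon problem for every compact set of initial conditions.

### 2.2 Related Work

**Eigenfunctions on non-recurrent domains.** Eigenfunctions on non-invariant sets were introduced by Mezić [3]. Korda and Mezić [2, Theorem 2] proved that, for a suitable additive semigroup of eigenvalues, they span a dense subspace on a non-recurrent domain. The universality results of [1, 4] build on this. Bollt [5] discussed how the construction breaks down under recurrence.

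**Invariant sets and attractors.** When $X=S$, density of the eigenfunctions is equivalent to equicontinuity. This classical fact goes back to Halmos and von Neumann [6], with a semigroup counterpart in [7]. Kvalheim and Arathoon [8] characterized when compact invariant sets and basins of attraction embed in linear flows, in terms of torus actions and asymptotic phase. See [9] for stable equilibria and [10] for obstructions caused by multiple limit sets. To our knowledge, no earlier criterion covers domains that trajectories can enter, linger in and leave, or an arbitrary prescribed spectrum.

**Operator regression in RKHS.** Estimators such as [11] fix a function space that is generally not invariant, and the defect can be quantified afterwards [12]. Kernels for eigenfunctions have also been derived from Green's functions of the transport equation [13].

Several of our tools are borrowed. Lemma 1 modifies the invariance transform of [1], and its half-line integral is familiar from observer design [14]. Placing sources outside the domain and arguing by duality is the idea behind Runge's theorem. Fourier averages are used as in [15], and Lemma 2 is a form of Nachbin's localization principle [16]. Non-Borelness as an obstruction to classification follows the example of [17].

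## 3 Koopman Kernels on Arbitrary Domains

**Definition 1.** The eigenspace $E_\lambda$ consists of all $\phi\in C(X)$ with $\phi(F^tx)=e^{\lambda t}\phi(x)$ for $t\in I_x$. Write $\mathcal E_\Lambda$ for the closed span of the $E_\lambda$, $\lambda\in\Lambda$. A *Koopman kernel with spectrum in $\Lambda$* is a uniformly convergent sum $k=\sum_jk_j$ of continuous positive semidefinite kernels on $X$, where $k_j(\cdot,x')\in E_{\lambda_j}$ for all $x'$ and $\lambda_j\in\Lambda$.

Eigenfunctions with the same eigenvalue can be merged. Hence, for finite $\Lambda$, the optimal value of (OR) under (KI) is $\operatorname{dist}(q,\mathcal E_\Lambda)$, and rank $|\Lambda|$ suffices.

The transform of [1] integrates over a finite window, whose endpoints spoil invariance once trajectories overlap. We send one endpoint to infinity and make the integrand vanish at the other. Let $J_\lambda=(-\infty,0]$ if $\operatorname{Re}\lambda<0$, and $J_\lambda=[0,\infty)$ if $\operatorname{Re}\lambda>0$.

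**Lemma 1 (Exterior invariance transform).** *Let $\operatorname{Re}\lambda\ne0$, and let $g$ be bounded and continuous on $\mathbb R^d$ with $g=0$ on $X$. Then*

$$\mathcal I_\lambda g(x):=\int_{J_\lambda}e^{-\lambda\tau}g(F^\tau x)\,d\tau$$

*belongs to $E_\lambda$.*

### 3.1 Functional Approximation Problem

Put $V=\min\{1,\operatorname{dist}(\cdot,X)\}$. Let $k^0$ be a bounded continuous kernel whose RKHS is a dense subspace of $C_0(\mathbb R^d)$, such as the Gaussian kernel. Define

$$k^\lambda(x,x')=\int_{J_\lambda}\!\int_{J_\lambda}e^{-\lambda\tau}\,V(F^\tau x)\,k^0(F^\tau x,F^{\tau'}x')\,V(F^{\tau'}x')\,e^{-\bar\lambda\tau'}\,d\tau\,d\tau'.$$

For distinct $\lambda_1,\lambda_2,\dots$ off the imaginary axis, set

$$k=\sum_j2^{-j}(\operatorname{Re}\lambda_j)^2\,k^{\lambda_j}.\tag{2}$$

**Theorem 1 (Transient Koopman kernel).** *For every flow and compact domain, (2) is a Koopman kernel. The uniform closure of its RKHS is*

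1. *$\{q:q=0\text{ on }X^-\}$, if the $\lambda_j$ lie in the open left half-plane and have an accumulation point there;*
2. *$\{q:q=0\text{ on }S\}$, if they have an accumulation point in each of the two open half-planes.*

Generic eigenvalues thus resolve everything outside $S$, however complicated the dynamics. On $S$, only imaginary eigenvalues contribute. Their eigenfunctions must also stay in phase along every trajectory that passes near $S$. The next definition captures when this is possible.

**Definition 2.** The *sensitivity* of an output is

$$s(q)=\inf_{\delta,L>0}\ \sup\big\{|q(F^tx)-q(F^tx')|:\ |x-x'|\le\delta,\ t\ge0,\ t+L\in I_x\cap I_{x'}\big\},$$

with $\sup\emptyset=0$. The output is *exit-stable* if $s(q)=0$. The domain is *exit-stable* if all coordinate functions are, or equivalently if all continuous outputs are. The *trajectory error* of a spectrum $\Lambda$ is

$$e_\Lambda(q)=\sup_{x\in X}\ \inf_{p\in\operatorname{Exp}_\Lambda}\ \sup_{t\in I_x}|q(F^tx)-p(t)|.$$

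Exit-stability allows nearby trajectories to separate, but only within a bounded time before one of them exits. The trajectory error treats each trajectory as a separate curve-fitting problem, with no compatibility required between the fits.

**Theorem 2 (Dichotomy).** *Let $X$ be any compact domain and $q\in C(X)$.*

1. *Every LTI predictor with diagonal $A$ has error at least $s(q)/4$ in (OR), even if $g$ is discontinuous and violates (KI).*
2. *If $s(q)=0$, then $e_{\mathbb C}(q)=0$, and for every $\Lambda\subseteq\mathbb C$,*

$$e_\Lambda(q)\le\operatorname{dist}(q,\mathcal E_\Lambda)\le3\,e_\Lambda(q).\tag{3}$$

*In particular, $\mathcal E_\Lambda=\{q\in C(X):s(q)=0\text{ and }e_\Lambda(q)=0\}$.*

Since (3) holds for finite $\Lambda$, it reduces the constrained problem at each rank to fitting exponentials in one variable. The proof gives the factor 1 when $S=\emptyset$. In general the factor cannot be below 2: for $\dot x=-x$ on $[-1,1]$, $q(x)=x$ and $\Lambda=\{0\}$, we have $e_\Lambda(q)=1/2$ and $\operatorname{dist}(q,\mathcal E_\Lambda)=1$.

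### 3.2 Existence of Universal Koopman Kernels

**Corollary 1.** *The following are equivalent.*

1. *$X$ carries a universal Koopman kernel.*
2. *The continuous eigenfunctions span a dense subspace of $C(X)$.*
3. *For every output, the infimum of (OR) over diagonal $A$ and arbitrary $c,g$ is zero.*
4. *$X$ is exit-stable.*

Giving up continuity or invariance of the lifting therefore adds no predictable systems. In many cases the criterion can be read off a phase portrait.

**Proposition 1.** *If $X$ is exit-stable, every complete orbit in $X$ is almost periodic.*

*Suppose that $f$ is $C^1$ and that $X$ contains only finitely many minimal sets, each an equilibrium of any type or a hyperbolic periodic orbit. Then $X$ is exit-stable if and only if it contains no other complete orbit.*

In this class, connecting orbits are the only obstruction. Saddles and degenerate equilibria are allowed.

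### 3.3 Selecting Eigenvalues

Let $\Sigma\subset i\mathbb R$ be the set of eigenvalues of the nonzero continuous eigenfunctions of the flow restricted to $S$.

**Theorem 3 (Admissible spectra).** *An exit-stable domain carries a universal Koopman kernel with spectrum in $\Lambda$ if and only if all of the following hold.*

1. *$\Sigma\subseteq\Lambda$.*
2. *If $X^+\neq S$, the functions $e^{\lambda t}$ with $\lambda\in\Lambda$, $\operatorname{Re}\lambda<0$ span a dense subspace of $C_0[0,\infty)$.*
3. *If $X^-\neq S$, those with $\operatorname{Re}\lambda>0$ span a dense subspace of $C_0(-\infty,0]$.*
4. *For each compact $I_x$, $\operatorname{Exp}_\Lambda$ is dense in $C(I_x)$.*

An accumulation point in the relevant open half-plane gives the density in (2) or (3), and any accumulation point gives (4). For real negative eigenvalues, the density in (2) is equivalent to $\sum|\lambda|/(1+\lambda^2)=\infty$, by the full Müntz theorem [18].

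This determines how much prior knowledge spectral sampling needs. Independent draws from an atomless distribution almost surely give an admissible spectrum when $S=\emptyset$. Otherwise they almost surely fail, since $0\in\Sigma$. The frequencies in $\Sigma$ must be included exactly, while all other eigenvalues may remain random. Sampling only from $\operatorname{Re}\lambda\le0$, the unit disk in discrete time, fails whenever $X^-\ne S$.

### 3.4 Jordan Blocks and Unbounded Domains

For most systems, the restriction to diagonal matrices does not affect the criterion.

**Proposition 2.** *Suppose that $X$ is forward invariant or contains at most countably many minimal sets. Then the infimum of (OR) under (KI), over all matrices $A$, is zero if and only if $s(q)=0$.*

Some hypothesis is needed: the shear $\dot x_1=x_2$, $\dot x_2=0$ on $[-1,1]^2$ is linear but not exit-stable.

Compactness cannot be dropped. Call the eigenfunctions of a flow on $\mathbb R^d$ *complete* if those that are defined and continuous on all of $\mathbb R^d$ span a dense subspace for locally uniform convergence.

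**Theorem 4 (No global criterion).** *The smooth vector fields on $\mathbb R^4$ that generate a flow with complete eigenfunctions form a non-Borel subset of $C^\infty(\mathbb R^4,\mathbb R^4)$.*

Thus no condition obtained from continuous functionals of the vector field by countably many limits, suprema and infima can characterize global completeness. The fields used in the proof have no bounded orbits, so each of their compact domains does carry a universal Koopman kernel.

## 4 Learning Guarantees

Standard arguments now turn the approximation results into learning guarantees. Let $\mathcal H_D$ be the RKHS of the first $D$ terms of a Koopman kernel $k$, and put $\kappa^2=\max_xk(x,x)$. Each $h\in\mathcal H_D$ is a sum of $D$ eigenfunctions. It defines a rank-$D$ predictor whose forecast is exactly $h(F^tx)$, also on trajectories outside the training set.

### 4.1 Consistency

Draw $N$ initial conditions independently from a distribution $\rho$. Weight lead times by a probability measure $\pi$, such that $t\in I_x$ for $\rho\otimes\pi$-almost all $(x,t)$. Let

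$$\mathcal R(h)=\iint|q(F^tx)-h(F^tx)|^2\,d\pi(t)\,d\rho(x),$$

and let $\hat q$ minimize the empirical version $\hat{\mathcal R}_N$ over $\|h\|_{\mathcal H_D}\le B$.

**Proposition 3.** *We have*

$$\mathbb E\,\mathcal R(\hat q)\le\inf_{\|h\|_{\mathcal H_D}\le B}\mathcal R(h)+\frac{2(\|q\|+\kappa B)^2}{\sqrt N}.$$

*If $k$ is the kernel of Theorem 1(2) and $\rho(S)=0$, then $\mathbb E\,\mathcal R(\hat q)\to0$ whenever $D,B\to\infty$ and $B^4/N\to0$. For forward-invariant $X$, the kernel of Theorem 1(1) suffices.*

Exit-stability is not required here. For a volume-contracting system, $S$ has zero volume, so every $\rho$ with a density is covered.

### 4.2 Forecast Error: Uniform Bounds

Suppose every point of $X$ is within $\delta$ of one of the sampled states $x_1,\dots,x_N$. Let $m_q$ be the modulus of continuity of $q$, and set

$$\gamma^2=\max_{|x-x'|\le\delta}\big(k(x,x)+k(x',x')-2\operatorname{Re}k(x,x')\big).$$

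Let $\hat q$ minimize $\mathcal J(h)=\max_i|q(x_i)-h(x_i)|+\gamma\|h\|_{\mathcal H_D}$, and let $\hat y(t;x)$ be its forecast.

**Proposition 4.** *For all $x\in X$ and $t\in I_x$,*

$$|q(F^tx)-\hat y(t;x)|\le m_q(\delta)+\mathcal J(\hat q).$$

*If $k$ is universal, the right side tends to zero as $\delta\to0$ and $D\to\infty$, at any relative speed.*

By Corollary 1, the exit-stable domains are the only ones on which any method returning diagonal LTI predictors can achieve this for all outputs.

## 5 Examples

The first two systems are benchmarks from [1].

**Bi-stable system.** For $\dot x=4x-4x^3$, a compact interval carries a universal Koopman kernel exactly when it contains at most one equilibrium. On $[-1,1]$, the output $q(x)=x$ has $s(q)=2$, so every diagonal predictor has error at least $1/2$ in (OR). On $[-\frac12,\frac12]$, the spectrum $\{0,1,2,\dots\}$ is admissible, but no spectrum in the closed left half-plane is.

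**Van der Pol oscillator.** A compact domain carries a universal Koopman kernel unless it contains a whole orbit running from the origin to the limit cycle. On a trapping annulus around the cycle, the spectrum must include $i\omega_0\mathbb Z$, where $\omega_0$ is the cycle frequency. Adding $\{-1,-2,\dots\}$ suffices, whatever the Floquet exponent.

**Slow passage past a cycle.** Consider $\dot u=u^2+w^2$, $\dot w=0$, $\dot\theta=1+w$ on $[-1,1]^2\times\mathbb S^1$. Here $S$ is one cycle, and every trajectory asymptotic to it has the asymptotic phase $\theta$. Yet a trajectory with small $w>0$ takes time about $\pi/w$ to pass and gains a phase of about $\pi$. Hence $s(e^{i\theta})=2$. Asymptotic phase, the key condition for attractors in [8], is not enough on general domains.

**Lorenz system.** For the classical parameters, a trapping ellipsoid contains the unstable manifold of the origin. By Proposition 1, it carries no universal Koopman kernel. The flow contracts volume, however. By Proposition 3, exactly invariant predictors with random stable eigenvalues are consistent in mean square for every initial density.

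## 6 Conclusion

Exit-stability is the exact condition under which universality and Koopman invariance are compatible on a compact domain. Under it, invariance costs at most a constant factor, and only the frequencies of the complete orbits need to be known.

Some questions remain. The best constant in (3) lies between 2 and 3. Non-diagonal predictors are not characterized on non-invariant domains with uncountably many minimal sets. On the computational side, evaluating (2) requires the past of a trajectory for stable eigenvalues and its future for unstable ones, and our eigenfunctions with imaginary eigenvalues are explicit only on $W$. Turning these constructions into efficient estimators is a natural next step.

---

# Supplementary Material

Appendix A collects standard facts and three lemmas. Appendix B proves the results in the order in which they were stated.

## A Recurrence and Almost Periodicity

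**(A1) Long trajectories.** The set $\{(x,t):t\in I_x\}$ is closed. The compact sets $\{x:[-L,L]\subseteq I_x\}$ decrease to $S$, so they eventually lie in any neighborhood of $S$. In particular, $F^tx\to S$ as $t\to\pm\infty$ for $x\in X^\pm$. If

$$x_n\to x,\qquad t_n\in I_{x_n},\qquad t_n\to+\infty,\qquad F^{t_n}x_n\to y,\tag{4}$$

then $x\in X^+$ and $y\in X^-$. Eigenfunctions are bounded, so they vanish on $X^-$ if $\operatorname{Re}\lambda<0$ and on $X^+$ if $\operatorname{Re}\lambda>0$.

**(A2) Exponential sums.** For distinct $\lambda_1,\dots,\lambda_D$ there is a constant $C$ such that every $p=\sum a_je^{\lambda_jt}$ satisfies $\sup_I|a_je^{\lambda_jt}|\le C\sup_I|p|$ on every interval $I$ of length at least 1. This follows from equivalence of norms on $[0,1]$ by translation. We write $p=p_-+p_0+p_+$ according to the sign of $\operatorname{Re}\lambda_j$. If $p$ is bounded on a right half-line, then $p_+=0$.

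**(A3) Trigonometric polynomials.** Each trigonometric polynomial $p$ extends to the Bohr compactification of $\mathbb R$, where half-lines are dense and time averages become Haar integrals. Hence

$$\sup_{\mathbb R}|p|=\limsup_{t\to\pm\infty}|p(t)|=\lim_{n\to\infty}\big(\operatorname{mean}|p|^{2n}\big)^{1/2n}.$$

Deleting all frequencies outside a subgroup of $\mathbb R$ does not increase the supremum norm, because it is an average of translates over the annihilator of that subgroup.

**(A4) Bochner's theorem** [19, Chapter 2]. Let $U^t$ be a strongly continuous group of isometries of a Banach space, and let $q$ have a relatively compact orbit. For each $\omega\in\mathbb R$, the averages $|J|^{-1}\int_Je^{-i\omega t}U^tq\,dt$ over intervals $J$ converge to some $q_\omega$ as $|J|\to\infty$, uniformly in the position of $J$. Moreover, $q$ lies in the closed span of the $q_\omega$.

A *level set* of a family of functions is a maximal set on which all of them are constant.

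**Lemma 2 (Localization).** *Let $Y$ be compact, $Y_0\subseteq Y$ closed, and $M\subseteq C(Y)$ a linear space of functions vanishing on $Y_0$. Let $\mathcal B$ be a nonempty family of bounded continuous real functions on $Y\setminus Y_0$, closed under continuous functions of finitely many members, with $\mathcal BM\subseteq M$.*

*Let $r\in C(Y)$ and $c>0$ satisfy $|r|<c$ on $Y_0$. If on each level set of $\mathcal B$ some $m\in M$ satisfies $|r-m|<c$, then some $m\in M$ does so on all of $Y$.*

*Proof.* For $y\notin Y_0$, take the function $m_y$ given for the level set of $y$. The compact set $K_y=\{|r-m_y|\ge c\}$ misses both $Y_0$ and that level set. So there are finitely many $b_i\in\mathcal B$ and $\delta>0$ such that $d=\sum_i(b_i-b_i(y))^2\ge\delta$ on $K_y$. The function $h_y=2\max\{0,1-d/\delta\}\in\mathcal B$ vanishes on $K_y$ and equals 2 at $y$.

Cover the compact set $\{|r|\ge c\}$ by finitely many sets $\{h_{y_j}>1\}$. Put $u_j=h_{y_j}/\max\{1,\sum_ih_{y_i}\}$ and $m=\sum_ju_jm_{y_j}\in M$. Off $Y_0$,

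$$r-m=\Big(1-\sum_ju_j\Big)r+\sum_ju_j(r-m_{y_j}).$$

This is a convex combination in which every term of positive weight has modulus below $c$. On $Y_0$ we have $m=0$. ∎

**Lemma 3 (Extension).** *Let $\omega\in\mathbb R$, and let $\phi\in C(W)$ satisfy $\phi(F^tx)=e^{i\omega t}\phi(x)$ for $t\in I_x$. Suppose that $e^{i\omega t_n}\phi(x)\to\phi(y)$ whenever (4) holds. Then $\phi$ extends to an element of $E_{i\omega}$.*

*Moreover, each level set of $E_0$ is a single trajectory in $X\setminus W$ or a subset of $W$.*

*Proof.* On $X\times\mathbb S^1$, declare $(x,\zeta)\sim(y,\zeta')$ in either of two cases:

- $x,y\in W$ and $\zeta\phi(x)=\zeta'\phi(y)$;
- $x,y\notin W$ and $(y,\zeta')=(F^tx,e^{-i\omega t}\zeta)$ for some $t\in I_x$.

This is an equivalence relation, and we claim that it is closed. Pairs of the first kind form a closed set. Consider a convergent sequence of pairs of the second kind, with times $t_n$. If a subsequence of $t_n$ converges to $t$, the limit satisfies $(y,\zeta')=(F^tx,e^{-i\omega t}\zeta)$ with $t\in I_x$. It is then a related pair, whether or not $x\in W$. Otherwise we may assume by symmetry that $t_n\to+\infty$. Then $x,y\in W$ and

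$$\zeta'\phi(y)=\lim\zeta_n'e^{i\omega t_n}\phi(x)=\zeta\phi(x).$$

The quotient is therefore compact Hausdorff. The function $\zeta\phi(x)$ descends to a continuous function on the closed image of $W\times\mathbb S^1$. Extend it by Tietze's theorem and pull it back to $\Phi\in C(X\times\mathbb S^1)$. Then $\Phi(F^tx,\zeta)=\Phi(x,e^{i\omega t}\zeta)$ for $t\in I_x$. With normalized Haar measure, $\int\bar\zeta\,\Phi(x,\zeta)\,d\zeta$ is the required extension.

By the same argument, the relation "on the same trajectory, or both in $W$" is closed on $X$. Continuous functions on its quotient separate the classes and pull back to $E_0$. ∎

Let $\mathcal N$ be the linear span of all $E_{i\omega}$, $\omega\in\mathbb R$. It is closed under products and conjugation.

**Lemma 4 (Recurrent part).** *If $s(q)=0$, then $q$ is a uniform limit on $S$ of elements of $\mathcal N$.*

*Proof.* Assume $S\neq\emptyset$, and let $U^th=h\circ F^t$ on $C(S)$. Since $s(q)=0$, the family $\{U^tq\}_{t\ge0}$ is equicontinuous, hence totally bounded. So is $\{U^{-t}q\}_{t\geq0}$, because $\|U^{-t}q-U^{-t'}q\|=\|U^{t'}q-U^tq\|$. By (A4), it suffices to extend each $q_\omega\in C(S)$ to an element of $E_{i\omega}$.

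For compact intervals $J\subseteq I_x$, put

$$a(x,J)=\frac1{|J|}\int_Je^{-i\omega t}q(F^tx)\,dt.$$

We claim that for every $\varepsilon>0$ there is $T$ with

$$|a(x,J)-a(x,J')|\le3\varepsilon\quad\text{for all }x\in X\text{ and }J,J'\subseteq I_x\text{ of length at least }T.\tag{5}$$

Choose $\delta,L$ for which the supremum in Definition 2 is at most $\varepsilon$. By (A1), enlarge $L$ so that $[-L,L]\subseteq I_y$ implies $\operatorname{dist}(y,S)\le\delta$. Let $[t_0,t_1]$ be the convex hull of $J\cup J'$, and take $T\ge2L$. Then $F^{t_0+L}x$ is within $\delta$ of $F^{t_0+L}z$ for some $z\in S$. Therefore $|q(F^tx)-q(F^tz)|\le\varepsilon$ on $[t_0+L,t_1-L]$, and

$$|a(x,J)-a(z,J)|\le\varepsilon+4L\|q\|/T.$$

The same holds for $J'$. By (A4), $a(z,J)$ and $a(z,J')$ tend uniformly to $q_\omega(z)$ as $T\to\infty$. This proves (5).

By (5), the limit $\phi(x)=\lim_{|J|\to\infty}a(x,J)$ exists on $W$ and equals $q_\omega$ on $S$. It is the uniform limit of $a(\cdot,[0,T])$ on $X^+$ and of $a(\cdot,[-T,0])$ on $X^-$, so it is continuous. The identity $a(F^tx,J-t)=e^{i\omega t}a(x,J)$ gives the eigenfunction equation.

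Finally, assume (4). Applying (5) to $[0,T]$ and $[t_n-T,t_n]$ gives

$$\big|e^{i\omega t_n}a(x_n,[0,T])-a(F^{t_n}x_n,[-T,0])\big|\le3\varepsilon.$$

Thus $\limsup_n|e^{i\omega t_n}\phi(x)-\phi(y)|\le9\varepsilon$. As $\varepsilon$ is arbitrary, Lemma 3 applies. ∎

## B Proofs of Theoretical Results

**Proofs for Section 3**

**Proof (Lemma 1).** The integral converges uniformly, so it is continuous in $x$. For $\operatorname{Re}\lambda<0$ and $t\in I_x$,

$$\mathcal I_\lambda g(F^tx)=e^{\lambda t}\int_{-\infty}^te^{-\lambda\tau}g(F^\tau x)\,d\tau=e^{\lambda t}\,\mathcal I_\lambda g(x),$$

because the integrand vanishes between $0$ and $t$. The case $\operatorname{Re}\lambda>0$ is symmetric. ∎

We will use the eigenfunctions $\psi_\pm=\mathcal I_{\pm1}V\ge0$, which vanish exactly on $X^\pm$. They generate an eigenfunction for every eigenvalue:

$$\psi_-^{-\lambda}\in E_\lambda\quad(\operatorname{Re}\lambda<0),\qquad\psi_-^{\,b}\,\psi_+^{\,b+\lambda}\in E_\lambda\quad(\lambda\in\mathbb C,\ b>|\lambda|).\tag{6}$$

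The first has no zeros off $X^-$, and the second has none off $W$.

**Proof (Theorem 1).** The RKHS of $k^\lambda$ consists of the functions $\mathcal I_\lambda(Vh)$ with $h$ in the RKHS of $k^0$. Since $|k^\lambda|\le\sup|k^0|/(\operatorname{Re}\lambda)^2$, the sum (2) converges uniformly and is a Koopman kernel. The uniform closure of its RKHS is the closed span of all $\mathcal I_{\lambda_j}(Vh)$. By (A1), this span lies in the asserted space.

Let a complex measure $\nu$ on $X$ annihilate the span. For each $h$, the function

$$u(\tau)=\int(Vh)(F^{-\tau}x)\,d\nu(x),\qquad\tau\ge0,$$

is bounded and continuous. Its Laplace transform $\int_0^\infty e^{\lambda\tau}u(\tau)\,d\tau$ is holomorphic for $\operatorname{Re}\lambda<0$ and vanishes on a set with an accumulation point there. Hence $u=0$.

The functions $h$ are dense in $C_0(\mathbb R^d)$, so the measure $V\cdot(F^{-\tau})_*\nu$ is zero. As $F^{-\tau}$ is a homeomorphism, $|\nu|$ vanishes on the open set $\{x:F^{-\tau}x\notin X\}$. These sets cover $X\setminus X^-$, so $\nu$ is supported on $X^-$. In case (2), time reversal shows that it is also supported on $X^+$, and hence on $S$. The Hahn–Banach theorem finishes the proof. ∎

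**Proof (Theorem 2(1)).** Let $p_x(t)=c^\top e^{At}g(x)$ have error $e<\infty$ in (OR), and fix $\eta>0$. If $t\ge0$ and $t+L\in I_x\cap I_{x'}$, then $p=p_x-p_{x'}$ is bounded by $2(\|q\|+e)$ on $[0,t+L]$. We choose three constants in turn, independently of $x,x',t$.

- By (A2), choose $L\ge1$ so that $|p_-|,|p_+|\le\eta$ on $[L,t]$.
- Choose $T\ge L$ so that $\sup_{\mathbb R}|p_0|\le(1+\eta)\max_{[L,T]}|p_0|$. This is possible by (A3) and Dini's theorem on the unit sphere of the finite-dimensional space containing $p_0$.
- Choose $\delta$ so that $|x-x'|\le\delta$ implies $|q(F^\tau x)-q(F^\tau x')|\le\eta$ for $\tau\in[0,T]\cap I_x\cap I_{x'}$.

Let $|x-x'|\le\delta$. If $t\le T$, the outputs at time $t$ differ by at most $\eta$. If $t>T$, then $|p_0|\le2e+3\eta$ on $[L,T]$, and so

$$|q(F^tx)-q(F^tx')|\le2e+2\eta+(1+\eta)(2e+3\eta).$$

Letting $\eta\to0$ gives $s(q)\le4e$. ∎

**Proof (Theorem 2(2)).** The first inequality in (3) follows by restricting to trajectories. By Lemma 4, $q$ is arbitrarily close to the sum of an element of $\mathcal N$ and a continuous function vanishing on $S$. Theorem 1 then gives $q\in\mathcal E_{\mathbb C}$, so $e_{\mathbb C}(q)=0$.

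For the second inequality, fix $c>e_\Lambda(q)$. Let $M$ be the linear span of the $E_\lambda$ with $\lambda\in\Lambda$. Let $M_-,M_0,M_+$ be the corresponding spans for negative, zero and positive real part. We approximate $q$ on $S$, then on $W$, then on $X$. If $S=\emptyset$, then $W=\emptyset$ and only the last step is needed.

*Step 1: some $\sigma\in M_0$ satisfies $|q-\sigma|<c$ on $S$.*

Fix $z\in S$ and choose $p\in\operatorname{Exp}_\Lambda$ with $\sup_{\mathbb R}|q(F^tz)-p(t)|<c$. By (A2), $p$ is a trigonometric polynomial. The set

$$G_z=\{\omega\in\mathbb R:\phi(z)\ne0\text{ for some }\phi\in E_{i\omega}\}$$

is a group, since eigenfunctions can be multiplied and conjugated. Let $\Pi$ delete the frequencies outside $G_z$. By (A3), $\Pi$ extends to a contraction on uniform limits of trigonometric polynomials. It fixes $t\mapsto h(F^tz)$ for every $h\in\mathcal N$, and hence for $h=q$ by Lemma 4. Thus

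$$\sup_t|q(F^tz)-\Pi p(t)|<c.$$

By the definition of $G_z$, we have $\Pi p(t)=\sigma_z(F^tz)$ for some $\sigma_z\in M_0$.

Now let $z'\in S$ lie in the same level set of $E_0$ as $z$. For $h\in\mathcal N$, expand $|h|^{2n}$ into eigenfunctions. Its mean along any orbit in $S$ is the value of the zero-frequency term, which belongs to $E_0$. The means along the orbits of $z$ and $z'$ therefore agree, and (A3) gives

$$\sup_t|h(F^tz')|=\sup_t|h(F^tz)|.$$

This identity passes to uniform limits on $S$, in particular to $h=q-\sigma_z$. So $|q-\sigma_z|<c$ on the whole level set of $z$ in $S$. Apply Lemma 2 with $Y=S$, $Y_0=\emptyset$, the space $M_0$, and the real functions in $E_0$ as $\mathcal B$.

*Step 2: some $m\in M$ satisfies $|q-m|<3c$ on $W$.*

Put $r=q-\sigma$ and fix $x\in X^+\setminus S$. There is $p\in\operatorname{Exp}_\Lambda$ with $|r(F^tx)-p(t)|<c$ on $I_x$, and $p=p_-+p_0$ by (A2). Since $F^tx\to S$ and $\max_S|r|<c$, (A3) gives $\sup|p_0|<2c$. Hence

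$$|r(F^tx)-p_-(t)|<3c\qquad(t\in I_x).$$

By (6), $p_-$ is the restriction of an element of $M_-$ to this trajectory.

Let $\mathcal B$ consist of the bounded continuous real functions on $X\setminus X^-$ that are constant on trajectories. Stable eigenfunctions vanish on $X^-$, so $\mathcal BM_-\subseteq M_-$.

We claim that the level sets of $\mathcal B$ in $X^+\setminus S$ are single trajectories. Let $x,x'$ lie in one level set. After moving one of them forward in time, we may assume $\psi_-(x)=\psi_-(x')$. For real $\lambda<0$ and real $\phi\in E_\lambda$, we have $\arctan(\phi\,\psi_-^{\lambda})\in\mathcal B$, so $\phi(x)=\phi(x')$. By Theorem 1(1), these eigenfunctions separate the points of $X\setminus X^-$. Thus $x=x'$, as claimed.

Lemma 2 with $Y=X^+$ and $Y_0=S$ now gives $m_-\in M_-$ with $|r-m_-|<3c$ on $X^+$. The same argument in reversed time gives $m_+\in M_+$ with $|r-m_+|<3c$ on $X^-$. Since $m_\pm=0$ on $X^\pm$, we can take $m=\sigma+m_-+m_+$.

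*Step 3: the whole domain.*

If $x\notin W$, then by (6) every element of $\operatorname{Exp}_\Lambda$ is the restriction of an element of $M$ to the trajectory of $x$. So $q$ is within $c$ of an element of $M$ on that trajectory. By Lemma 3, every other level set of $E_0$ lies in $W$, where Step 2 applies. Use Lemma 2 with $Y=X$, $Y_0=\emptyset$, and the real functions in $E_0$ as $\mathcal B$. It gives $\operatorname{dist}(q,M)\le3c$, and $\operatorname{dist}(q,M)\le c$ if $S=\emptyset$. Let $c\downarrow e_\Lambda(q)$. ∎

**Proof (Corollary 1).** The RKHS of a Koopman kernel with spectrum in $\Lambda$ lies in $\mathcal E_\Lambda$, because all sections $k(\cdot,x')$ do. Conversely, suppose $\mathcal E_\Lambda=C(X)$. By separability, there is a sequence of eigenfunctions $\phi_j$ with eigenvalues in $\Lambda$, norm at most 1 and dense span. Then $\sum_j2^{-j}\phi_j(x)\overline{\phi_j(x')}$ is a universal Koopman kernel.

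Thus a universal Koopman kernel with spectrum in $\Lambda$ exists exactly when $\mathcal E_\Lambda=C(X)$. This proves (1)⇔(2). The implication (2)⇒(3) is immediate, and (3)⇒(4)⇒(2) are the two parts of Theorem 2. ∎

**Proof (Proposition 1).** On an exit-stable domain, apply Lemma 4 to the coordinates. It shows that each orbit in $S$ is almost periodic, so its closure is minimal. Hence $S$ is a union of minimal sets. This proves the first claim and the "only if" part of the second.

Conversely, let $S$ be a finite union of equilibria and hyperbolic periodic orbits. On a compact neighborhood of $S$ there is a continuous retraction $P$ onto $S$ that commutes with the flow along segments in that neighborhood. Near an equilibrium, take $P$ constant. Near a hyperbolic periodic orbit, the flow is topologically conjugate, preserving time, to its linearization on the normal bundle [20], and the bundle projection gives $P$.

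Let $\varepsilon>0$. By (A1), there is $L$ such that

$$|F^tx-F^{t-L}P(F^Lx)|\le\varepsilon\qquad\text{whenever }t\ge L,\ t+L\in I_x.$$

The flow on $S$ is equicontinuous, so the maps $x\mapsto F^{t-L}P(F^Lx)$ are uniformly equicontinuous. So are the maps $F^t$ with $0\le t\le L$. Each coordinate therefore has sensitivity at most $2\varepsilon$. ∎

**Proof (Theorem 3).** By Theorem 2 and the proof of Corollary 1, we must show that (1)–(4) hold exactly when $e_\Lambda(q)=0$ for all $q$.

Assume (1)–(4) and fix $q$ and $\varepsilon>0$. By Lemma 4, choose $\sigma\in\mathcal N$ with $|q-\sigma|<\varepsilon$ on $S$. After discarding the terms that vanish on $S$, its eigenvalues lie in $\Sigma\subseteq\Lambda$. This handles trajectories in $S$. If $I_x$ is a half-line, then by (A1) the function $(q-\sigma)(F^tx)$ is within $\varepsilon$ of an element of $C_0(I_x)$, and (2) or (3) applies. Condition (4) covers the remaining trajectories.

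Conversely, assume $e_\Lambda\equiv0$. Let $i\omega\in\Sigma$ and extend a corresponding eigenfunction continuously from $S$ to $X$. It follows that $e^{i\omega t}$ is a uniform limit on $\mathbb R$ of trigonometric polynomials in $\operatorname{Exp}_\Lambda$. Taking means against $e^{-i\omega t}$ gives $i\omega\in\Lambda$.

Next let $x\notin X^-$, and move $x$ so that $\min I_x=0$. For $u\in C_0[0,\infty)$, with $u(\infty)=0$, the output

$$q(y)=u\big(\max\{0,\log(\psi_-(x)/\psi_-(y))\}\big)$$

is continuous and satisfies $q(F^tx)=u(t)$ on $I_x$. This gives (4). If $I_x=[0,\infty)$ and $|u-p|\le\varepsilon$ there, then $p_+=0$ and $|p_0|\le\varepsilon$ by (A2) and (A3). So $|u-p_-|\le2\varepsilon$, which gives (2). Condition (3) is symmetric. ∎

**Proof (Proposition 2).** Sufficiency is Theorem 2. For necessity, note that $s$ is a seminorm with $s(h)\le2\|h\|$. It is therefore enough to show that $s(\phi)=0$ for each component $\phi$ of a lifting $g$ satisfying (KI). We may assume that $A$ is one Jordan block, with eigenvalue $\lambda$.

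If $\operatorname{Re}\lambda<0$, the claim holds because $e^{At}$ is bounded for $t\ge0$. If $\operatorname{Re}\lambda>0$, it follows from $|g(F^tx)|\le\|e^{-AL}\|\max|g|$ for $t+L\in I_x$.

Let $\lambda=i\omega$. Then $P_x(t)=e^{-i\omega t}\phi(F^tx)$ is a polynomial of bounded degree, bounded by $\|\phi\|$ on $I_x$. It is constant for $x\in W$, which settles the forward-invariant case. In the other case it suffices to show that the oscillation of $P_x$ on $I_x$ tends to zero as $|I_x|\to\infty$.

Suppose not. Then there are $x_n$ with $I_{x_n}=[0,T_n]$ and $T_n\to\infty$ such that $P_{x_n}(T_n\,\cdot)$ converges on $[0,1]$ to a nonconstant polynomial $P$. By (A1), $|P(\tau)|\in|\phi|(S)$ for $0<\tau<1$. But $|\phi|$ is constant on each orbit closure in $S$, and each of these contains a minimal set. So $|\phi|(S)$ is countable. Then the polynomial $|P|^2$ is constant, and so is $P$, a contradiction. ∎

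**Proof (Theorem 4).** By the Stone–Weierstrass theorem, the eigenfunctions are complete exactly when they separate points. By Hurewicz's theorem [21, Theorem 27.5], the uncountable sets form a non-Borel subset of the space of compact subsets of $[0,1]$. We construct a Borel map $C\mapsto f_C$ such that the eigenfunctions of $f_C$ separate points exactly when $C$ is uncountable. Notation is local to this proof.

*The vector field.* Enumerate the open intervals $J_n\subseteq(0,2)$ with rational endpoints. Choose smooth $b_n\ge0$, positive exactly on $J_n$, with $\|b_n\|_{C^n}\le2^{-n}$. The function $b=\sum_{J_n\cap C=\emptyset}b_n$ depends on $C$ in a Borel way and is positive exactly on $(0,2)\setminus C$. Fix smooth real functions on $\mathbb R$ as follows:

- $a>0$ on $(0,1)$, and $a=0$ elsewhere;
- $c=-1$ on $(-\infty,\frac13]$, and $c=1$ on $[\frac23,\infty)$;
- $\beta\ge0$ is supported in $(\frac13,\frac23)$, with $\int\beta/a=1$;
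- $\chi$ is bounded, $\chi=1$ on $(-\infty,1]$, and $\chi(2)=0$;
- for $n\ge1$, $\alpha(n!)=0$ if $n$ is even and $\alpha(n!)=1$ if $n$ is odd;
- $\sigma(n!)=0$ for all $n$, and $\sigma(\tau)\ge\tau$ whenever $\tau\ge1$ is at distance at least $1/\tau$ from all factorials.

Use coordinates $(u,v,r,w)$. On the slab $0<u<1$, define

$$\theta=-v+\int_0^u\frac{1+c}{a},\qquad\tau=-2v+G(u),\qquad G'=\frac{2c}{a}.$$

Then $\theta=-v$ for $u\le\frac13$. Fix the constant in $G$ so that $\theta-\tau=v$ for $u\ge\frac23$. Note that $G\to+\infty$ at both ends of $(0,1)$. Let $R$ be the field

$$\dot u=a(u),\qquad\dot v=c(u),\qquad\dot r=\beta(u)\alpha(\tau)b(r),\qquad\dot w=\beta(u)\sigma(\tau)\chi(r).$$

It equals $-\partial_v$ for $u\le0$ and $\partial_v$ for $u\ge1$. In the slab, $\dot\theta=1$, $\dot\tau=0$, and $\int\beta\,dt=1$ along each orbit. In particular, $R$ generates a flow.

An orbit in the slab with a large value of $\tau$ descends through $v=0$ at some $u_0(\tau)$. After time exactly $\tau$, it ascends through $v=0$ at some $u_1(\tau)$. Here $u_0\to0$ and $u_1\to1$ as $\tau\to\infty$. We call this segment a *passage*.

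Let $R'$ be the same field with $b=0$ and $\chi=1$. Put $u'=-u-r^2-w^2$, and let $\Theta(u,v,r,w)=(u',-v,r,w)$, an involution. Define

$$f_C=R-\Theta_*R'+\partial_v.$$

This field equals $R$ on $\{u'\le0\}$ and $-\Theta_*R'$ on $\{u\le0\}$. These two closed sets are invariant and cover $\mathbb R^4$, so $f_C$ generates a flow. The coordinate $v$ is unbounded on every orbit.

*Points off the $v$-axis.* Let $P=\{u=0\}\cup\{u'=1\}$ and $Q=\{u=1\}\cup\{u'=0\}$. Their intersection is the $v$-axis $\Gamma$, which is a single orbit.

Suppose $\xi_n\to\xi$, $t_n\to\infty$ and $F^{t_n}\xi_n\to\xi'$. We claim that $\xi\in P$ and $\xi'\in Q$. Outside the slabs $0<u<1$ and $0<u'<1$ we have $|\dot v|=1$, so we may assume that all $\xi_n$ lie in one slab. In the first slab, $u(\xi')<1$ would bound $t_n$ through $\theta$, and $u(\xi)>0$ would bound it through $\theta-\tau$. So $u(\xi)=0$ and $u(\xi')=1$. The second slab is symmetric, with time reversed.

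Now let $\xi\notin Q$ and $\xi'\ne\xi$. Choose a continuous $g$ with compact support disjoint from $Q$ and with $g(\xi)\ne g(\xi')$. By the claim, on each compact set $g\circ F^t=0$ for all large $t$. So $\int_{\mathbb R}e^{-\lambda t}g\circ F^t\,dt$ is a continuous eigenfunction whenever $\operatorname{Re}\lambda<0$. By uniqueness of Laplace transforms, one of these separates $\xi$ from $\xi'$. The case $\xi\notin P$ is symmetric. It remains to decide whether points of $\Gamma$ are separated from each other.

*Countable $C$.* Let $\phi$ be an eigenfunction with eigenvalue $\lambda\neq0$. Put $\phi_j(r)=\phi(j,0,r,0)$ for $j=0,1$, and let $h$ be the time-one map of $\dot r=b(r)$. A passage with $\tau=n!$ leaves $w$ unchanged. It sends $r$ to $r$ for even $n$, and to $h(r)$ for odd $n$.

If $\operatorname{Re}\lambda>0$, these passages force $\phi_0(0)=0$. If $\operatorname{Re}\lambda<0$, the corresponding passages in the second slab do the same. If $\lambda=i\omega$, they give

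$$|\phi_0(r)|=|\phi_1(r)|=|\phi_1(h(r))|.$$

So $|\phi_0|$ is continuous and $h$-invariant, and hence constant on each component of $(0,2)\setminus C$. It then takes countably many values on $[0,2]$, so it is constant there. At $r=2$, every passage preserves $r$ and $w$. Thus $e^{i\omega\tau}\phi_0(2)$ converges as $\tau\to\infty$ through the reals, which forces $\phi_0(2)=0$.

In all cases $\phi$ vanishes at the origin, and hence on $\Gamma$. Eigenfunctions with $\lambda=0$ are constant on $\Gamma$. So the points of $\Gamma$ are not separated.

*Uncountable $C$.* Take an atomless probability measure on $C$, and let $\kappa(r)$ be the mass of $[r,\infty)$. This function is continuous, satisfies $\kappa(0)=1$, and is constant along the orbits of $R$ and $R'$.

In the slab, let $w_-$ and $w_+$ be the limits of $w$ along an orbit of $R$ as $t\to-\infty$ and $t\to+\infty$. They are continuous and constant on orbits. Where $\kappa>0$ we have $\chi=1$, so $w_+-w_-=\sigma(\tau)$. Put $\mu=(1+w_+^2)/(2+w_-^2+w_+^2)$. For $\omega\in2\pi\mathbb Q$, define

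$$\phi_\omega=\kappa(r)\cdot\begin{cases}e^{-i\omega v},&u\le0,\\ \mu\, e^{i\omega\theta}+(1-\mu)\,e^{i\omega(\theta-\tau)},&0<u<1,\\ e^{i\omega v},&u\ge1.\end{cases}$$

This satisfies the eigenfunction equation for $R$ with eigenvalue $i\omega$.

To check continuity, approach a point of $\{u=0\}$ from the slab. Then $\tau\to\infty$, $w_-$ stays bounded, and the first two expressions differ in modulus by $\kappa(1-\mu)|e^{i\omega\tau}-1|$. Only points with $\kappa>0$ matter. Along a subsequence, one of two cases occurs. If $\sigma(\tau)$ is bounded, then $\tau$ approaches the factorials and $e^{i\omega\tau}\to1$. If $|\sigma(\tau)|\to\infty$, then $\mu\to1$. Either way the difference tends to zero. At $\{u=1\}$ the difference is $\kappa\mu|e^{i\omega\tau}-1|$ and $w_+$ stays bounded, so the same argument applies.

Construct $\phi'_{-\omega}$ for $R'$ in the same way. On $\{u\le0,\ u'\le0\}$, both $\phi_\omega$ and $\phi'_{-\omega}\circ\Theta$ equal $\kappa(r)e^{-i\omega v}$. They therefore glue to a continuous eigenfunction of $f_C$, equal to $e^{-i\omega v}$ on $\Gamma$. As $\omega$ ranges over $2\pi\mathbb Q$, these functions separate the points of $\Gamma$. ∎

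**Proofs for Section 4**

**Proof (Proposition 3).** By the reproducing property, the loss on the trajectory from $x$ has the form

$$a_x-2\operatorname{Re}\langle h,b_x\rangle+\langle C_xh,h\rangle,\qquad|a_x|\le\|q\|^2,\quad\|b_x\|_{\mathcal H_D}\le\kappa\|q\|,\quad\|C_x\|_{\mathrm{HS}}\le\kappa^2.$$

The average of $N$ independent copies of a Hilbert-space variable bounded by $K$ has expected distance at most $K/\sqrt N$ from its mean. Applying this to the three coefficients gives

$$\mathbb E\sup_{\|h\|_{\mathcal H_D}\le B}|\mathcal R(h)-\hat{\mathcal R}_N(h)|\le(\|q\|+\kappa B)^2/\sqrt N,$$

which implies the stated bound.

Let $\nu$ be the law of $F^tx$, so that $\mathcal R(h)=\|q-h\|^2_{L^2(\nu)}$. Since $S$ is invariant, $\nu(S)=\rho(S)=0$. Continuous functions vanishing on $S$ are therefore dense in $L^2(\nu)$. By Theorem 1, so is $\bigcup_D\mathcal H_D$; for forward-invariant $X$, use $X^-=S$. The norm of a fixed $h$ does not increase with $D$, so the infimum in the bound tends to zero. ∎

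**Proof (Proposition 4).** Since $\hat y(t;x)=\hat q(F^tx)$, it suffices to bound $\|q-\hat q\|$. For $y\in X$, choose $x_i$ within $\delta$ of $y$. Truncating $k$ does not increase kernel distances, so $|\hat q(y)-\hat q(x_i)|\le\gamma\|\hat q\|_{\mathcal H_D}$. The triangle inequality gives $|q(y)-\hat q(y)|\le m_q(\delta)+\mathcal J(\hat q)$.

For fixed $h\in\mathcal H_{D_0}$ and all $D\ge D_0$,

$$\mathcal J(\hat q)\le\|q-h\|+\gamma\|h\|_{\mathcal H_{D_0}}.$$

Here $\gamma\to0$ as $\delta\to0$. If $k$ is universal, then $\bigcup_D\mathcal H_D$ is dense in $C(X)$, so $\|q-h\|$ can be made arbitrarily small. ∎
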